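# Randomly Perturbed Newton Paths: Polynomial Pivot Bounds for Linear Complementarity Problems with Bounded Handicap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton path of a linear complementarity problem is piecewise linear, and each of its kinks costs one principal pivot. We show that, after a random shift of the equation, the expected number of kinks on an arc along which one residual varies is controlled by the handicap $\kappa$ of the matrix and by a ratio of two areas. This leads to a randomized Newton path method. It solves every $n$-dimensional $P$-matrix problem with integer data of length $L$ in $O(n^3(1+\kappa)^{3/2}(L+\log(1+\kappa)))$ expected pivots. After a regularization, the bound holds for all sufficient matrices with $nL$ in place of $L$. It is therefore polynomial for monotone problems, including linear and convex quadratic programs. For normalized sufficient matrices and a Gaussian perturbation of the right-hand side, we also obtain a smoothed bound for the Lemke method. It is polynomial in $n$, in $\kappa$, and in the ratio of the solution norm to the noise level. An example shows that the dependence of the kink estimate on $\kappa$ has the optimal exponent.

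**Key Words.** Nonsmooth equations, Newton paths, random perturbations, linear complementarity, sufficient matrices, principal pivoting, smoothed analysis.

## 1. Introduction

This paper is concerned with the nonsmooth equation

$$H(x):=\min\{x,f(x)\}=0,\qquad f(x)=Mx+q, \tag{1}$$

where $M$ is an $n\times n$ matrix and the minimum is componentwise. This is the linear complementarity problem, which contains linear and convex quadratic programming (Ref. 1).

For $B\subset\{1,\dots,n\}$, let $V_B$ be the matrix that takes its rows from $M$ for indices in $B$ and from the identity otherwise. The generalized Newton method (Ref. 2) solves linear systems with these matrices and is very fast near a regular solution. Far from it, the method may cycle even for a $P$-matrix (Ref. 3), and a line search is obstructed by the kinks of $H$ (Ref. 4).

The classical remedy is to follow the piecewise linear Newton path and to exchange one row of $V_B$ at each kink (Refs. 5–6). Such an exchange is a principal pivot. The methods of Lemke and of Cottle and Dantzig (Refs. 7–8) are of the same kind. Methods of this kind can need exponentially many pivots, even for symmetric positive definite $M$ (Refs. 9–10). Polynomial bounds are known for special classes such as $K$-matrices (Refs. 11–12), and on average over sign-invariant random data (Ref. 13).

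Interior-point methods have a much wider theory. A matrix belongs to the class $P_*(\kappa)$ if

$$\sum_{j=1}^n\psi\big(d_j(Md)_j\big)\ge0\quad\text{for all }d\in\mathbb R^n,\qquad \psi(t):=t+4\kappa\max\{t,0\}. \tag{2}$$

The least such $\kappa\ge0$ is the handicap of $M$. Positive semidefinite matrices have handicap zero, and every $P$-matrix has finite handicap. The matrices of finite handicap are exactly the sufficient matrices (Refs. 14–15). Interior-point methods solve (1) in time polynomial in $\kappa$ and the input length (Ref. 14; see Ref. 16 for recent work). We know of no such result for a pivoting method, even for $\kappa=0$, outside linear programming and the special classes above.

Xu and Glover (Ref. 17) proposed to add random residuals to the Newton iteration, so that the iterates avoid the kinks and only ordinary Jacobians are needed. They tested this on the min-reformulation of a complementarity problem, and left the implementation of their global algorithm open. Their proposal raises a quantitative question: does a random perturbation also limit the number of kinks that must be crossed?

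For (1), the answer is governed by the handicap. We shift the two arguments of the minimum independently at random and prove the following.

(a) If $M$ is a $P$-matrix, the expected number of kinks on an arc along which one residual varies is bounded in terms of $n$, $\kappa$, and a ratio of areas. No norm or condition number of $M$ enters (Theorem 3.1).

(b) With shifts proportional to upper bounds on the solution, which are halved as the computation proceeds, Newton paths solve (1) exactly. For integer data and sufficient $M$, the expected number of pivots is polynomial in $\kappa$ and the input length (Theorems 4.1 and 4.2). If $M$ is not a $P$-matrix, the pivots are made on $M+\epsilon I$.

(c) Let $M\in P_*(\kappa)$ have columns of norm at most one, and perturb $q$ by Gaussian noise of level $\sigma$. The runs of the unmodified Lemke method that end at a solution of $\ell_1$-norm below $\rho\ge\sigma$ contribute $O(n^2(1+\kappa)(\rho/\sigma)^{3/2})$ to the expected number of pivots (Theorem 5.2).

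The closest earlier work concerns linear programming. Kelner and Spielman (Ref. 18) obtained a randomized polynomial simplex algorithm by perturbing the right-hand side and rescaling, and that general plan is theirs. Smoothed analysis is due to Spielman and Teng (Ref. 19). Ref. 20 analyzes the simplex method with perturbed bounds, and Ref. 21 gives a smoothed bound for the lasso path. The simplex analyses count the edges of a convex polygon, the shadow of the feasible set. No such polygon is available for (1), so we use (2) in the rotated coordinates of Minty (Ref. 22). Progress by halving upper bounds on a solution is an idea of Chubanov (Ref. 23).

The results have definite limits. They concern the affine problem (1), and our method does not decrease $\|H\|$ monotonically. The bounds are not strongly polynomial, and they do not improve on the running times of interior-point methods. Since the handicap can be exponentially large (Ref. 24), they do not settle the complexity of the general $P$-matrix problem.

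Section 2 describes the shifted equations and their Newton paths, and Section 3 contains the kink estimate. The global method is given in Section 4. Section 5 treats the Lemke method, and Section 6 shows that the handicap cannot be removed from the estimate.

## 2. Shifted Equations and Corresponding Newton Paths

We write $e_j$ for the $j$th unit vector, $e$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm. Rectangles in $\mathbb R^2$ are closed, with sides of positive length parallel to the axes, and $|Q|$ denotes area. For two points $x,x'$, we put $\Delta x=x-x'$ and $\Delta f=M\Delta x$. We set

$$K=1+4\kappa .$$

The function $\psi$ is strictly increasing and positively homogeneous. It equals $Kt$ for $t\ge0$ and $t$ for $t\le0$.

Unless stated otherwise, $M$ is a $P$-matrix satisfying (2). Thus all principal minors of $M$ are positive, and every $V_B$ is nonsingular. We use two standard facts (Ref. 1). First,

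$$\max_j\,\Delta x_j\Delta f_j>0\qquad\text{whenever }x\ne x'. \tag{3}$$

Second, (1) has a unique solution $x^*$, which is a continuous piecewise linear function of $q$.

**Definition 2.1.** A shift is a pair $c=(\alpha,\beta)\in\mathbb R^n\times\mathbb R^n$, and $c_j=(\alpha_j,\beta_j)$ is its $j$th corner. We put

$$H^c(x)=\min\{x-\alpha,\ f(x)-\beta\},\qquad p_j(x)=(x_j,f_j(x)).$$

The unique zero of $H^c$ is denoted by $x(c)$. We also put

$$C_j(c)=\{x:\ H^c_k(x)=0\text{ for all }k\ne j\}.$$

A point $x\in C_j(c)$ is a kink of index $k\ne j$ if $p_k(x)=c_k$.

The set $C_j(c)$ does not depend on $c_j$. The equation $H^c_k(x)=0$ places $p_k(x)$ on an L-shaped set with vertex $c_k$. Hence

$$H^c_k(x)=H^c_k(x')=0\quad\Longrightarrow\quad\Delta x_k\Delta f_k\le0. \tag{4}$$

**Definition 2.2.** A shift is generic if every consistent subsystem of the $2n$ linear equations $x_k=\alpha_k$, $f_k(x)=\beta_k$ has linearly independent rows.

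The other shifts lie in finitely many hyperplanes. So a random shift with a density is almost surely generic.

**Proposition 2.1.**

(a) The set $C_j(c)$ is a piecewise linear curve, parametrized by the value of $H_j^c$, which ranges over $\mathbb R$. Both $x_j$ and $f_j$ increase strictly along it.

(b) If $c$ is generic, an arc of $C_j(c)$ can be followed with one principal pivot for each kink.

**Proof.** (a) The map $r\mapsto x(\alpha+re_j,\beta+re_j)$ is a continuous piecewise linear bijection from $\mathbb R$ onto $C_j(c)$, and $H_j^c=r$ at the image of $r$. For distinct points of the curve, (3) and (4) give $\Delta x_j\Delta f_j>0$. So $x_j$, $f_j$, and $H_j^c$ order the points in the same way.

(b) Away from kinks, exactly one of the two equations of each index $k\ne j$ holds. These $n-1$ equations define a line with direction $V_B^{-1}e_j$, for a suitable $B$, and the curve locally coincides with this line. The next kink is found by a ratio test.

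At a kink of index $k$, we have $n$ equations. By genericity they are independent, and no further equation holds. Locally, the curve thus consists of a half-line on which $x_k=\alpha_k$, $f_k>\beta_k$, and a half-line on which $f_k=\beta_k$, $x_k>\alpha_k$. Passing from one to the other exchanges row $k$ of $V_B$. □

A pivot, together with its ratio test, costs $O(n^2)$ arithmetic operations.

Suppose that $c'$ differs from $c$ only in the $j$th corner. Then $x(c)$ and $x(c')$ both lie on $C_j(c)$. The arc between them is the Newton path of $H^{c'}$ from $x(c)$: along it, the residual is $(1-t)H^{c'}(x(c))$ for $0\le t\le1$. We call following this arc *replacing the $j$th corner*. It costs one pivot for each kink and at most one pivot in row $j$ at the end.

On each piece of the arc, the direction $s$ solves

$$V_Bs=-H^{c'}(x)=-H(x)+r,\qquad |r_k|\le\max\{|\alpha'_k|,|\beta'_k|\}.$$

This is a Newton equation for (1) with a perturbed right-hand side.

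## 3. Number of Kinks under a Random Shift

**Theorem 3.1.** Let $j\ne k$, and let $Q$ and $Q_k$ be rectangles. Fix the corners $c_l$ for $l\ne j,k$, and let $c_k$ be uniformly distributed on $Q_k$. Let $N$ be the number of kinks $x\in C_j(c)$ of index $k$ with $p_j(x)\in Q$. Then

$$\mathbb E N\le2\sqrt{K\,|Q|/|Q_k|}. \tag{5}$$

**Proof.** Consider the set

$$S=\{x:\ H_l^c(x)=0\text{ for }l\ne j,k,\ \ p_j(x)\in Q\},$$

which does not depend on $c_k$. Write $Q_k=[\alpha^0,\alpha^0+A_1]\times[\beta^0,\beta^0+A_2]$, and let $D_1,D_2$ be the side lengths of $Q$. Define

$$\xi(x)=\frac{x_k-\alpha^0}{A_1},\qquad\eta(x)=\frac{f_k(x)-\beta^0}{A_2},\qquad\theta(x)=\frac{x_j}{D_1}+\frac{f_j(x)}{D_2}.$$

Then $N$ is the number of points $x\in S$ with $(\xi(x),\eta(x))=(u,v)$, where $(u,v)$ is uniform on $[0,1]^2$. On $S$, the function $\theta$ takes its values in an interval of length 2.

For $s\in[0,2]$, let $S_s=\{x\in S:\xi(x)+\eta(x)=s\}$. Take distinct points $x,x'\in S_s$. Then

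$$\Delta x_k\Delta f_k=-|Q_k|(\Delta\xi)^2,$$

and $\Delta x_l\Delta f_l\le0$ for $l\ne j,k$ by (4). By (3), $\Delta x_j\Delta f_j>0$, so $\Delta\theta\neq0$. By (2) and the inequality of arithmetic and geometric means,

$$|Q_k|(\Delta\xi)^2\le K\,\Delta x_j\Delta f_j\le\tfrac14K|Q|(\Delta\theta)^2 .$$

Thus $\theta$ is injective on $S_s$, and there $\xi=g_s(\theta)$ for a function $g_s$ with Lipschitz constant

$$\Lambda=\tfrac12\sqrt{K|Q|/|Q_k|}.$$

Extend $g_s$, with the same constant, to the interval of length 2. The one-dimensional area formula (Ref. 25) says that the integral over $u$ of the number of solutions of $g_s=u$ equals $\int|g_s'|$. Hence

$$\int_{\mathbb R}\#\{x\in S_s:\ \xi(x)=u\}\,du\le2\Lambda .$$

The change of variables $(u,v)\mapsto(u,u+v)$ has Jacobian one. Integrating over $s\in[0,2]$ gives $\mathbb EN\le4\Lambda$, which is (5). □

**Remark 3.1.** Only the areas of the rectangles matter. The estimate is therefore unchanged when $x_l$ is multiplied and $f_l$ is divided by the same positive number, separately for each $l$. The next section rests on this invariance.

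## 4. Global Newton Path Method

Theorem 3.1 requires large shifts, while an exact solution requires small ones. We reconcile the two by measuring the shifts against upper bounds $a\ge x^*$ and $b\ge f(x^*)$, and by improving these bounds. Put

$$\delta=1/(48nK).$$

For positive vectors $a,b$ and $\omega=(u,v)\in[1,2]^{2n}$, let $c(a,b,\omega)$ be the shift with corners

$$c_j=(-\delta a_ju_j,\ -\delta b_jv_j).$$

Each draw of $\omega$ below is uniform on $[1,2]^{2n}$ and independent of the past.

**Algorithm 4.1.**

Step 0. Given $R>0$ with $R\ge\|x^*\|_\infty$, set $a=Re$ and $b=(2\|M\|_\infty R+\|q\|_\infty/\delta)e$. Draw $\omega$, let $c=(\alpha,\beta)=c(a,b,\omega)$, and start at $x(c)=\alpha$.

Step 1. Let $B=\{j:b_j\le a_j\}$. Solve the Newton system $f_j(\hat x)=0$ for $j\in B$, $\hat x_j=0$ for $j\notin B$. If $H(\hat x)=0$, stop.

Step 2. For $j=1,\dots,n$, advance from $x(c)$ along $C_j(c)$, in the direction of increasing $x_j$, to the first point at which

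$$\max\{x_j/a_j,\ f_j(x)/b_j\}\ge1/4 .$$

This point may be $x(c)$ itself. If $x_j/a_j\ge f_j(x)/b_j$ there, set $(a_j',b_j')=(a_j,b_j/2)$. Otherwise, set $(a_j',b_j')=(a_j/2,b_j)$. Return to $x(c)$ along the same arc.

Step 3. Draw $\omega'$. Replace the corners, one at a time, by those of $c(a,b,\omega')$.

Step 4. Replace the corners, one at a time, by those of $c(a',b',\omega')$. Set $(a,b,\omega)=(a',b',\omega')$ and $c=c(a,b,\omega)$; go to Step 1.

Steps 3 and 4 are kept apart because $a'$ and $b'$ depend on $\omega$. The old random numbers must be removed before the new bounds are used.

**Theorem 4.1.** Let $M$ be a $P$-matrix satisfying (2), and let $q\ne0$. Let $\gamma$ be the smallest positive entry of $(x^*,f(x^*))$. Let $\mu_0$ be the common value of $a_jb_j$ in Step 0, and let $T$ be the least positive integer with $2^{-T}\mu_0<\gamma^2$. Then, almost surely, Algorithm 4.1 is well defined and returns $x^*$ after at most $T$ passes through Steps 2–4. The expected number of pivots is at most

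$$300\,n^3K^{3/2}\,T. \tag{6}$$

The proof uses the following lemma.

**Lemma 4.1.** Suppose that

$$a_1b_1=\dots=a_nb_n=\mu,\qquad x^*\le a,\qquad f(x^*)\le b. \tag{7}$$

Write $y_j=x_j/a_j$ and $w_j=f_j(x)/b_j$, and let $y_j^*,w_j^*$ be their values at $x^*$. Let $c$ be a shift such that $-\alpha_k/a_k$ and $-\beta_k/b_k$ lie in $[\delta/2,2\delta]$ for all $k$. Then, for every $j$:

(a) each $x\in C_j(c)$ satisfies $(y_j-y_j^*)(w_j-w_j^*)>-1/16$;

(b) at $x=x(c)$, both $y_j$ and $w_j$ lie in $[-2\delta,1/(8\delta)]$, and $\min\{y_j,w_j\}<0$.

**Proof.** Put $\pi_k=(y_k-y_k^*)(w_k-w_k^*)$. Since the products $a_kb_k$ are equal, (2) gives $\sum_k\psi(\pi_k)\ge0$.

Suppose that $H_k^c(x)=0$. Put

$$s=-\alpha_k/a_k,\qquad t=-\beta_k/b_k,\qquad\tilde y_k=y_k+s,\qquad\tilde w_k=w_k+t.$$

Then $\tilde y_k,\tilde w_k\ge0$ and $\tilde y_k\tilde w_k=0$. Also $y_k^*,w_k^*\in[0,1]$ and $y_k^*w_k^*=0$. Hence

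$$\begin{aligned}\pi_k&=(y_k^*+s)(w_k^*+t)-\tilde y_k(w_k^*+t)-\tilde w_k(y_k^*+s)\\&\le3\delta-(\delta/2)(\tilde y_k+\tilde w_k).\end{aligned} \tag{8}$$

For $x\in C_j(c)$, (8) holds for all $k\ne j$. So $\psi(\pi_j)\ge-3K\delta(n-1)$, and therefore

$$\pi_j\ge-3K\delta(n-1)>-1/16. \tag{9}$$

This proves (a). At $x(c)$, (8) also holds for $k=j$. Together with (9), it gives

$$\tilde y_j+\tilde w_j\le6+6K(n-1)\le6Kn=1/(8\delta).$$

Since $\tilde y_j$ and $\tilde w_j$ are nonnegative and one of them vanishes, (b) follows. □

**Proof of Theorem 4.1.** We first prove correctness. In Step 0,

$$|f_j(\alpha)|\le2\delta R\|M\|_\infty+\|q\|_\infty=\delta b_j\le-\beta_j.$$

So $x(c)=\alpha$, as stated. Condition (7) holds initially, because $\|f(x^*)\|_\infty\le\|M\|_\infty R+\|q\|_\infty$.

Assume (7) at the start of a pass, and use the notation of Lemma 4.1. The point sought in Step 2 exists by Proposition 2.1(a). At this point, the larger of $y_j,w_j$ is at least $1/4$ and the smaller is at most $1/4$.

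Suppose that $y_j\ge1/4\ge w_j$. If $w_j^*\ge1/2$, then $y_j^*=0$ and

$$(y_j-y_j^*)(w_j-w_j^*)\le-1/16,$$

contrary to Lemma 4.1(a). Thus $f_j(x^*)<b_j/2$. In the other case, $x_j^*<a_j/2$ by symmetry. Hence (7) holds for $a',b'$, with $\mu/2$ in place of $\mu$.

After $T$ passes, $\min\{a_j,b_j\}<\gamma$ for all $j$. By (7), $f_j(x^*)=0$ when $b_j\le a_j$, and $x_j^*=0$ otherwise. Step 1 then returns $x^*$.

We now count pivots. For an upper bound, we may ignore the stopping test and run all $T$ passes.

Consider one pass. The vectors $a,b$ were determined before $\omega$ was drawn. Condition on all earlier draws. Then every shift in Steps 2 and 3 has independent corners, each uniform on a rectangle of area $\delta^2\mu$.

For Step 4, condition on $\omega$ as well. This fixes $a',b'$, and every shift in Step 4 has independent corners, each uniform on a rectangle of area at least $\delta^2\mu/2$. In particular, all these shifts are almost surely generic. All of them satisfy the hypothesis of Lemma 4.1 with respect to $a,b$.

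Fix $j\ne k$. We count the kinks of index $k$ on the arcs associated with $j$.

If the arc in Step 2 is not a single point, then $(y_j,w_j)\in[-2\delta,1/4]^2$ on it. So $p_j$ stays in a rectangle of area at most $0.09\mu$ that is fixed by the conditioning. By Theorem 3.1, the expected number of kinks, counted in both directions, is at most $1.2\sqrt K/\delta$.

When the $j$th corner is replaced, both ends of the arc satisfy Lemma 4.1(b). Since $y_j$ and $w_j$ increase together along the arc, every point of it satisfies the same inequalities. So $(y_j,w_j)$ stays in

$$\big([-2\delta,1/(8\delta)]\times[-2\delta,0]\big)\ \cup\ \big([-2\delta,0]\times[-2\delta,1/(8\delta)]\big).$$

The two corresponding rectangles for $p_j$ are fixed by the conditioning. Each has area $(1/4+4\delta^2)\mu\le(0.51)^2\mu$. Theorem 3.1 bounds the expected number of kinks by $2.04\sqrt K/\delta$ in Step 3 and by $2.9\sqrt K/\delta$ in Step 4.

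Summing over $j\ne k$, the expected number of kinks in one pass is at most

$$6.2\,n(n-1)\sqrt K/\delta\le298\,n^2(n-1)K^{3/2}.$$

The ends of the replacements need at most $2n$ further pivots per pass. Step 1 needs at most $n$ pivots on a copy of the current tableau, and it is executed at most $T+1\le2T$ times. Adding these terms gives (6). □

We next remove the need to know $R$ and $\kappa$, the use of real random numbers, and the restriction to $P$-matrices.

**Theorem 4.2.** Let $M$ and $q$ be integer, with encoding length $L$, and let $M$ be sufficient with unknown handicap $\kappa$. Repeated runs of Algorithm 4.1 on $M+\epsilon I$, for a suitable $\epsilon>0$, yield a randomized algorithm that solves (1) or correctly reports that it has no solution. The expected number of pivots is

$$O\big(n^3K^{3/2}(nL+\log K)\big).$$

If $M$ is known to be a $P$-matrix, one may take $\epsilon=0$ and replace $nL$ by $L$. In both cases, the expected number of bit operations is polynomial in $L$ and $K$.

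**Proof.** The case $q=0$ is trivial. First let $M$ be a $P$-matrix. By the Cramer rule, we may take $R=2^{O(L)}$, and $\gamma\ge2^{-O(L)}$. Using this lower bound for $\gamma$, we get a computable $T=O(L+\log K)$.

Every branching decision in a pass is the sign of an affine function of $(\omega,\omega')$. This function is determined by $a$, $b$, the current basis, and the position within the pass. So at most $2^{O(nT)}$ such functions can occur in $T$ passes.

Truncate each random number to $m$ bits. This changes the sign of a given nonconstant affine function with probability $O(n2^{-m})$, as one sees by conditioning on all variables except one with the largest coefficient in absolute value. For a suitable $m=O(nT)$, the truncated run therefore makes the same decisions as the exact run with probability at least $0.99$. All numbers in the truncated run have polynomial length, by the Cramer rule.

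Now try the values $\hat K=1,2,4,\dots$ in place of $K$. Abandon a run if it breaks down, exceeds $T$ passes, or exceeds 100 times the bound (6). Any output is correct, because Step 1 verifies it. Once $\hat K\ge K$, each run succeeds with probability at least $0.98$, by the Markov inequality. The pivot budget grows by a factor between 2 and 6 from one run to the next. The expected total is thus a constant multiple of the budget for $K$.

Finally, let $M$ be sufficient. Since $\psi$ is strictly increasing, $M+\epsilon I$ satisfies (2), with strict inequality for $d\ne0$, whenever $\epsilon>0$. It therefore satisfies (3), which characterizes $P$-matrices (Ref. 1).

For each $B$, the entries of the basic solution for $M+\epsilon I$ are quotients of integer polynomials in $\epsilon$, of degree at most $n$ and with coefficients at most $2^{O(L)}$. For a suitable $\epsilon_0=2^{-O(L)}$, these polynomials have constant sign on $(0,\epsilon_0]$. Solve the problem for $\epsilon_0$ as above; here $\log R$ and $\log(1/\gamma)$ are $O(nL)$. The resulting $B$ gives the solution $x^\epsilon$ for all $\epsilon\in(0,\epsilon_0]$, as a rational function of $\epsilon$ that can be computed in polynomial time.

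If $x^\epsilon$ stays bounded as $\epsilon\downarrow0$, its limit solves (1). Conversely, let $x^*$ solve (1), and put $d=x^\epsilon-x^*$. Complementarity gives

$$d_j(Md)_j\le\epsilon x_j^\epsilon(x_j^*-x_j^\epsilon).$$

Since $x_j^\epsilon(x_j^*-x_j^\epsilon)\le(x_j^*)^2/4$, inequality (2) yields

$$\|x^\epsilon\|^2\le(x^\epsilon)^Tx^*+\kappa\|x^*\|^2 .$$

So $x^\epsilon$ is bounded. Hence (1) has no solution when $x^\epsilon$ is unbounded. □

**Remark 4.1.** For positive semidefinite $M$, we have $K=1$. Monotone problems, and in particular convex quadratic programs, are thus solved in $O(n^4L)$ expected pivots. For positive definite $M$, the bound is $O(n^3L)$.

## 5. Smoothed Complexity of the Lemke Method

We now leave the algorithm unchanged and put the randomness into the data. Let $q=\bar q+\sigma g$, where $\bar q$ is arbitrary, $\sigma>0$, and $g$ is a standard Gaussian vector.

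For a $P$-matrix $M$ and a fixed $d\ne0$, let $z(t)$ solve (1) with $q+td$ in place of $q$. Put $w(t)=Mz(t)+q+td$. We call $t$ a breakpoint if $z_k(t)=w_k(t)=0$ for some $k$.

**Theorem 5.1.** Let $M$ be a $P$-matrix satisfying (2), with columns of norm at most one. Let $R\ge\sigma$ and $\tau>0$. The expected number of breakpoints $t\in[0,\tau]$ with $\|z(t)\|_\infty\le R$ is at most

$$8n\,\tau\|d\|_1\sqrt{KR}\;\sigma^{-3/2}. \tag{10}$$

**Proof.** First let $d=e_j$. We claim that, for every $\bar q$, the expected number of such breakpoints in $[-\sigma,\sigma]$ is at most $8n\sqrt{KR/\sigma}$.

If $z_j(t)=0$, the other components of $z(t)$ solve the problem with index $j$ deleted. That problem does not depend on $t$, and its solution is almost surely strictly complementary. So there is almost surely at most one breakpoint with $z_j(t)=0$.

At any other breakpoint, $z_j>0$, $w_j=0$, and $z_k=w_k=0$ for some $k\ne j$. Fix $k$. Since $\|Me_k\|\le1$, the matrix

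$$\sigma^2I-\tfrac12\sigma^2\big(Me_ke_k^TM^T+e_ke_k^T\big)$$

is positive semidefinite. We may therefore write

$$q=q'+\alpha_kMe_k-\beta_ke_k,$$

where $\alpha_k,\beta_k$ are normal with mean zero and variance $\sigma^2/2$, the vector $q'$ is Gaussian, and all three are independent.

Condition on $q'$. Take $f(x)=Mx+q'$, $c_k=(\alpha_k,\beta_k)$, and $c_l=0$ for $l\ne k$. The point $x=z(t)+\alpha_ke_k$ satisfies

$$f(x)=w(t)-te_j+\beta_ke_k.$$

At the breakpoints in question, it is a kink of index $k$ on $C_j(c)$, with

$$p_j(x)=(z_j(t),-t)\in[0,R]\times[-\sigma,\sigma].$$

Distinct values of $t$ give distinct kinks.

Partition the plane into the squares of side $\sigma/\sqrt2$ of a grid through the origin, and bound the density of $c_k$ on each square by its maximum. This majorant is a combination of uniform densities with total weight

$$\Big(2\sum_{i\ge0}(2\pi)^{-1/2}e^{-i^2/2}\Big)^2<2 .$$

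By Theorem 3.1, the expected number of these kinks is at most

$$2\cdot2\sqrt{K\cdot2R\sigma/(\sigma^2/2)}=8\sqrt{KR/\sigma}.$$

Summing over $k\ne j$ and adding one proves the claim.

Now let $d$ be arbitrary. Let $D$ be the set of right-hand sides whose solution is not strictly complementary and has $\|z\|_\infty\le R$. This set is closed and lies in finitely many hyperplanes. Let $\nu$ be its unit normal, which is defined almost everywhere with respect to surface measure $dS$. With $\varphi$ the density of $\sigma g$, put

$$I(m,d)=\int_D\varphi(y-m)\,|\nu(y)^Td|\,dS(y).$$

On each hyperplane, the map $(y,t)\mapsto y-td$ has Jacobian $|\nu^Td|$. The random line $\{q+td\}$ almost surely misses the hyperplanes parallel to $d$, and the intersections of any two distinct hyperplanes. So, for every interval $J$,

$$\mathbb E\,\#\{t\in J:\ q+td\in D\}=\int_JI(\bar q+td,d)\,dt. \tag{11}$$

For $|t|\le\sigma$,

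$$\varphi(y-te_j)+\varphi(y+te_j)\ge2e^{-1/2}\varphi(y)\ge\varphi(y).$$

Together with (11) and the claim, this gives, for every $m$,

$$\sigma I(m,e_j)\le\int_{-\sigma}^{\sigma}I(m+te_j,e_j)\,dt\le8n\sqrt{KR/\sigma}.$$

Since $I(m,d)\le\sum_j|d_j|\,I(m,e_j)$, the bound (10) follows from (11). □

**Theorem 5.2.** Let $M$ be any matrix satisfying (2), with columns of norm at most one, and let $\rho\ge\sigma$. Apply the Lemke method with covering vector $e$ to the data $M$ and $q=\bar q+\sigma g$. Let $N_\rho$ be the number of pivots if the method ends at a solution $z^*$ with $\|z^*\|_1<\rho$, and let $N_\rho=0$ otherwise. Then

$$\mathbb EN_\rho\le1+8n^2K(\rho/\sigma)^{3/2}. \tag{12}$$

**Proof.** Almost surely, no basic solution of the system $w=Mz+q+te$ has a zero basic variable. We assume this throughout.

First let $M$ be a $P$-matrix. Every pivot except the last ends at a basic solution in which $t>0$ and both members of one complementary pair are nonbasic. By uniqueness, this is the point $z(t)$ for $d=e$, and $t$ is a breakpoint. No basis is repeated, so these breakpoints are distinct.

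Suppose that $\|z^*\|_1<\rho$. Then $q\ge-Mz^*>-\rho e$. So all breakpoints lie below $\rho$, because $z(t)=0$ and $w(t)>0$ for $t\ge\rho$.

For $t>0$, put $h=z(t)-z^*$. Complementarity gives $h_j(Mh)_j\le-th_j$. By (2),

$$0\le\sum_j\psi(-h_j)\le\|z^*\|_1-\|z(t)\|_1+4\kappa\|z^*\|_1 .$$

Hence $\|z(t)\|_1\le K\rho$. Theorem 5.1, with $d=e$, $\tau=\rho$, and $R=K\rho$, gives (12).

In general, $M_\epsilon=(M+\epsilon I)/(1+\epsilon)$ is a $P$-matrix that satisfies the same hypotheses. Consider a run for $M$ that ends at a solution with $\|z^*\|_1<\rho$. It has finitely many pivots, its basic variables are positive, and each ratio test has a unique minimizer. For all small $\epsilon$, the run for $M_\epsilon$ therefore makes the same pivots and ends at a solution of $\ell_1$-norm below $\rho$. The Fatou lemma gives (12) for $M$. □

**Remark 5.1.** The matrix is not perturbed, and no condition number appears in (12). For linear programs, the Lemke method is the self-dual parametric simplex method, and (12) holds with $K=1$.

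## 6. Necessity of the Handicap

The following example is built from iterated tent maps. It shows that random perturbation does not shorten the paths of all $P$-matrices.

**Example 6.1.** Let $m\ge1$, $n=2m+1$, $\lambda=2+1/m$, and $h=1/(4m)$. For $t\in[0,2]$, consider the following system in $z=(x_0,y_1,x_1,\dots,y_m,x_m)$:

$$\begin{aligned}x_0&=\max\{0,\ t-h\},\\ y_i&=\max\{0,\ x_{i-1}-1/2\},\\ x_i&=\max\{0,\ \lambda(x_{i-1}-2y_i)-h\},\qquad i=1,\dots,m.\end{aligned}$$

It has the form $z=\max\{0,Az-\bar q+te_1\}$, with $A$ strictly lower triangular. This is (1) for the $P$-matrix $M=I-A$ and the right-hand side $\bar q-te_1$.

Perturb each entry of $\bar q$ by at most $h/7$. Then $x_i$ is a continuous function of $x_{i-1}$ that differs by at most $(2\lambda+1)h/7\le h$ from

$$\max\{0,\ \lambda\min\{x_{i-1},1-x_{i-1}\}-h\}.$$

The same error bound holds inside the maximum. So this function vanishes at $x_{i-1}=0$ and at $x_{i-1}=1$, and it is at least 1 at $x_{i-1}=1/2$. Also, $x_0$ runs from 0 to a value above 1, and $\|z(t)\|_\infty\le2$.

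By induction, $x_i(t)$ takes the values 0 and 1 alternately at $2^i+1$ successive values of $t$. Hence there are at least $2^m-1$ breakpoints. For Gaussian noise of level $\sigma=h/(14n)$, the perturbation has the required size with probability at least $1/2$, by the Chebyshev inequality. Dividing all data by 7 normalizes the columns of $M$ and changes neither $z(t)$ nor the handicap.

It remains to estimate the handicap. For $d\in\mathbb R^n$, put

$$\pi_l=d_l(Md)_l=d_l\big(d_l-(Ad)_l\big).$$

Projecting $d_l$ onto the segment between 0 and $(Ad)_l$ gives

$$d_l=\theta_l(Ad)_l+r_l,\qquad\theta_l\in[0,1],\qquad r_l^2\le\max\{\pi_l,0\}.$$

Label the entries of $d$ like those of $z$. Since $|1-2\theta_l|\le1$, we obtain

$$|d_{x_0}|\le\|r\|,\qquad|d_{y_i}|\le|d_{x_{i-1}}|+\|r\|,\qquad|d_{x_i}|\le\lambda|d_{x_{i-1}}|+7\|r\|.$$

As $\lambda^m\le2^m\sqrt e$, it follows that $\|d\|=O(2^m\|r\|)$. The matrix $M$ is banded with bounded entries, so

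$$-\sum_l\pi_l\le\|M\|\,\|d\|^2=O(4^m)\sum_l\max\{\pi_l,0\}.$$

Thus $K=O(4^m)$, while the expected number of breakpoints is at least $(2^m-1)/2$, and $n$ and $1/\sigma$ are polynomial in $m$.

Consequently, the exponent $1/2$ of $K$ in (10) cannot be lowered, even at the price of arbitrary polynomial factors in $n$ and $1/\sigma$. The same is true of the exponent in (5), from which (10) was derived. We do not know whether the exponents of $K$ in (6) and (12) are optimal.
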